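# A SHORT PROOF OF THE QUANTITATIVE ROBUSTNESS OF THE GEOMETRIC MEDIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Bruce says that if $N$ points in a ball are not concentrated near a line, then adding, removing or altering $k$ of them moves their geometric median by $O(k/N)$, with an explicit constant. We give a short proof which uses only the first two derivatives of the distance from a point to a moving point on a line. For additions and removals we obtain exactly the stated constant under the stated hypotheses. For alterations the stated inequality is false. We give a counterexample and deduce a corrected inequality, valid for all $k<N/2$.

## 1. Background

The median of $\{1,2,3,4,5\}$ does not move when the 5 is replaced by 500. In fact, no change to fewer than half of a data set can send its median to infinity, which is what is meant by saying that the median has breakdown point $1/2$. This does not mean that a small change has a small effect. If the data consist of $m+1$ zeros and $m$ ones, then changing a single point moves the median from 0 to 1, however large $m$ is. In higher dimensions the situation is better, provided that the data do not imitate this example by lying close to a line.

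**Definition 1.** *A (geometric) median of a finite data set $X$ in $\mathbb R^n$, with repetitions allowed, is a minimizer of*
$$f_X(y)=\sum_{x\in X}\|y-x\|,$$
*where $\|\cdot\|$ is the Euclidean norm.*

The median is unique unless the data are collinear [3].

**Definition 2.** *Let $0<\beta<1$ and $0<\gamma\le1$. A data set of $N$ points is $(R,\beta,\gamma)$-spread if it lies in the ball $\|x\|\le R$ and, for every line, at least $\gamma N$ of its points are at distance at least $\beta R$ from that line.*

Throughout we write
$$b=\sqrt{1-\beta^2},\qquad a=1-b,\qquad\text{so that}\quad \beta^2=a(1+b).$$
Theorem 2 of Bruce [1] asserts that if $X$ is $(R,\beta,\gamma)$-spread and $2k<a\gamma N$, then adding, removing or altering $k$ points moves the median by at most
$$\frac{4}{a\gamma}\cdot\frac{kR}{N}.\tag{1}$$
(The further hypothesis $k<N/2$ made there is automatic.)

In Section 2 we prove (1) for any mixture of $k$ additions and removals. For $k$ alterations it cannot be proved: Section 3 shows that it is false, even if 4 is replaced by any other absolute constant. An alteration has to be counted as two operations, a removal and an addition. The corrected statement is Corollary 1.1, and the Appendix shows that the resulting constants, 4 and 8, are best possible.

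The observation that $k$ extra points change the slope of $f_X$ by at most $k$ is Bruce's. His argument goes on to characterize the median by a gradient equation, translate it to the origin, estimate a difference of cosines, and solve for the displacement. We need none of these steps. This also avoids two gaps: the gradient does not exist when the median is a data point, and the translation doubles the radius of the ball, so that the cosine estimate applies only with $\beta/2$ in place of $\beta$.

Bounding the second derivative of $f_X$ from below is a standard idea. See Cardot, Cénac and Zitt [2, Proposition 2.1 and Corollary 2.2], who build on Koltchinskii [4]. Minsker and Strawn [6, Theorem 2.3] prove a related growth estimate with constants given by moments of the data. Locating the median by a radial derivative is the method of Minsker [5, Lemma 2.1]. The ingredient we have not found in earlier work is the displaced cylinder of Lemma 1, which produces the exact constant in (1). The proof in Section 2 uses no outside results.

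## 2. Euclidean Space

We will look at $f_X$ only along lines. Write a line as $\{c+su: s\in\mathbb R\}$, where $\|u\|=1$ and $c\perp u$. If $x=w+tu$ with $w\perp u$, then $h=\|w-c\|$ is the distance from $x$ to the line. The distance from $x$ to $c+su$ is the convex function
$$r(s)=\sqrt{(s-t)^2+h^2},\qquad\text{and}\qquad r''=\frac{h^2}{r^3}\quad\text{if }h>0 .$$
So points far from the line make $f_X$ bend. The useful trick is to measure "far" from a parallel line slightly closer to the origin.

**Lemma 1.** *Suppose that $\|x\|\le1$ and that $x$ is at distance at least $\beta$ from the line $bc+\mathbb Ru$. Then $r''(s)\ge a/4$ whenever $\|c+su\|\le1$.*

*Proof.* We have $w-bc=aw+b(w-c)$ and $a+b=1$, so convexity of $\|\cdot\|^2$ gives
$$a(1+b)=\beta^2\le\|w-bc\|^2\le a(1-t^2)+bh^2 .$$
That is, $h^2\ge a(1+t^2/b)$. By Cauchy–Schwarz and $|s|\le1$,
$$r^2=(s-t)^2+h^2\le(1+b)\Big(s^2+\frac{t^2}{b}\Big)+h^2\le\frac{1+b}{a}\,h^2+h^2=\frac{2h^2}{a}.$$
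Since $r\le2$, we get $r''=h^2/r^3\ge a/(2r)\ge a/4$. □

It remains to check that both medians lie in the ball and to compare the slopes of $f_X$ at the two of them.

**Theorem 1.** *Let $X$ be an $(R,\beta,\gamma)$-spread set of $N$ points. Let $X'$ be obtained from $X$ by at most $k$ additions and removals in total, the added points being arbitrary. If $2k<a\gamma N$, then the medians $M$ of $X$ and $M'$ of $X'$ satisfy*
$$\|M'-M\|\le\frac{4}{\big(1-\sqrt{1-\beta^2}\big)\gamma}\cdot\frac{kR}{N}.$$

*Proof.* Scale so that $R=1$, and write $f=f_X$. The function $f_{X'}-f$ is $k$-Lipschitz and $M'$ minimizes $f_{X'}$, so $f(M')-f(z)\le k\|M'-z\|$ for all $z$. Hence:

$(*)$ *along any line through $M'$, the left derivative of $f$ at $M'$ is at most $k$.*

The same is true at $M$, which minimizes $f$.

First we show that both medians lie in the unit ball. At a point $\rho u$ with $\|u\|=1$ and $\rho>1$, the derivative of $f$ in the direction $u$ is
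$$\sum_{x\in X}\frac{\rho-\langle x,u\rangle}{\|\rho u-x\|}.$$
Every term is positive. At least $\gamma N$ points are at distance at least $\beta$ from $\mathbb Ru$. These have $\langle x,u\rangle\le b$, so each contributes at least $\frac{\rho-b}{\rho+1}\ge\frac a2$. The sum is therefore at least $a\gamma N/2>k$, and by $(*)$ the point $\rho u$ is neither $M$ nor $M'$.

Now suppose $M\neq M'$, and write $M=c+s_0u$ and $M'=c+s_1u$ with $s_0<s_1$. The function $F(s)=f(c+su)$ is a sum of $N$ convex functions. By Lemma 1, at least $\gamma N$ of them have second derivative at least $a/4$ on $[s_0,s_1]$. Its one-sided derivatives satisfy $F'_+(s_0)\ge0$ by minimality and $F'_-(s_1)\le k$ by $(*)$. Thus
$$k\ \ge\ F'_-(s_1)-F'_+(s_0)\ \ge\ \frac{a\gamma N}{4}\,(s_1-s_0)=\frac{a\gamma N}{4}\,\|M'-M\|.\qquad\square$$

The cruder estimate $r''\ge\beta^2/8$, for points at distance at least $\beta$ from the line through the medians, would give the constant $8/(\beta^2\gamma)$. This is always larger than $4/(a\gamma)$, which is the reason for displacing the line.

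## 3. Altered Points

Altering a point amounts to removing it and adding another, so Theorem 1 applies with $2k$ in place of $k$. When $k$ is too large for this, the usual breakdown estimate takes over.

**Corollary 1.1.** *Let $X$ be an $(R,\beta,\gamma)$-spread set of $N$ points, and let $X'$ be obtained by adding, removing or arbitrarily altering a total of at most $k<N/2$ points. Then*
$$\|M'-M\|\le\frac{8}{a\gamma}\cdot\frac{kR}{N}\cdot\frac1{\sqrt{1-2k/N}},$$
*and the last factor may be omitted if $4k<a\gamma N$.*

*Proof.* If $4k<a\gamma N$, apply Theorem 1 with $2k$. Otherwise let $R=1$ and argue as in [5, Lemma 2.1]. Suppose $\rho=\|M'\|>1$. Seen from $M'$, every point of the unit ball is within angle $\arcsin(1/\rho)$ of the origin. So each of the at least $N-k$ untouched points contributes at least $\sqrt{1-\rho^{-2}}$ to the left derivative of $f_{X'}$ at $M'$ in the outward direction. Each of the at most $k$ other points contributes at least $-1$. Minimality gives $(N-k)\sqrt{1-\rho^{-2}}\le k$, whence $\rho^{-2}\ge1-2k/N$.

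Thus $\|M'\|\le(1-2k/N)^{-1/2}$ in all cases, and taking $k=0$ gives $\|M\|\le1$. The result follows because $2\le 8k/(a\gamma N)$. □

In particular, under exactly the hypotheses of [1], all three kinds of change move the median by at most $c(\gamma,\beta)\,kR/N$, where
$$c(\gamma,\beta)=\frac{8}{a\gamma\sqrt{1-a\gamma}}.$$

To see that a correction is really needed we use a data set which is very far from every line.

**Lemma 2.** *Let $Z=\{\pm e_1,\dots,\pm e_n\}\subset\mathbb R^n$ and $0<\eta<1$. At most $4/(1-\eta^2)$ points of $Z$ are within distance $\eta$ of any given line or point.*

*Proof.* The line or point lies in a linear subspace of dimension at most 2. If $P$ is the orthogonal projection onto it, then $\sum_{z\in Z}\|Pz\|^2=2\operatorname{tr}P\le4$. Each point being counted has $\|Pz\|^2\ge1-\eta^2$. □

**Example 1 (the bound (1) fails for alterations).** Take $X=Z$, so that $N=2n$, $R=1$ and $M=0$. By Lemma 2 we may take $\gamma=1-4/(b^2N)$ whenever this is positive. Let $k<N/2$ be positive and even, and put
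$$\rho=\frac{k/N}{\sqrt{1-2k/N}}.$$
Choose $k/2$ antipodal pairs, including $\pm e_1$, and move these $k$ points to distinct points $\lambda e_1$ with $\lambda>\rho$. The gradient of $f_{X'}$ at $\rho e_1$ is
$$\Big(\frac{(N-k)\rho}{\sqrt{1+\rho^2}}-k\Big)e_1=0,$$
so $M'=\rho e_1$.

For instance, let $b=0.01$, $N=4\cdot10^6$ and $k=0.48N$. Then $a=\gamma=0.99$, and $2k=0.96N<a\gamma N$ as required. The median moves by $2.4$, while (1) is less than $2$.

More generally, taking $b$ small and then $N$ large makes $a\gamma$ as close to 1 as we like. We can then let $k/N\to1/2$ while keeping $2k<a\gamma N$. The displacement $\rho$ tends to infinity while $k/(a\gamma N)<1/2$, so no absolute constant can replace the 4 in (1) for alterations. Along these examples $\rho$ is asymptotically one eighth of the bound in Corollary 1.1, so the square root there has the correct order.

## 4. Appendix

Here we check that neither the 4 in Theorem 1 nor the 8 in Corollary 1.1 can be replaced by a smaller absolute constant, even for $k=1$.

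**Example 2.** Fix $0<\alpha<\pi/2$ and $0<\eta<1$, and take $n>2/(1-\eta^2)$. In $\mathbb R\times\mathbb R^n$, let $X$ consist of

- $m$ points divided equally among the positions $(\cos\alpha,\ z\sin\alpha)$, $z\in Z$, and
- $p=\lceil m\cos(\alpha/2)\rceil-1$ copies of $(-1,0)$.

Projecting to $\mathbb R^n$ and applying Lemma 2 shows that $X$ is $(1,\beta,\gamma)$-spread with
$$\beta=\eta\sin\alpha,\qquad \gamma N=m\Big(1-\frac{2}{n(1-\eta^2)}\Big).$$

Put $X_0=X$. Obtain $X_1$ by removing one copy of $(-1,0)$, and $X_2$ by instead moving that copy to $(1,0)$. By symmetry and uniqueness, the median of $X_j$ has the form $(s_j,0)$. For $-1<s<1$ the derivative of $f_{X_j}$ along this axis is $p-j+mr'(s)$, where $r(s)=\sqrt{(s-\cos\alpha)^2+\sin^2\alpha}$. A direct calculation gives
$$r'(-1)=-\cos(\alpha/2),\qquad r''(-1)=\frac{1-\cos\alpha}{4\cos(\alpha/2)}.$$
By the choice of $p$, for large $m$ we have $r'(s_j)=-(p-j)/m$, and $s_j$ tends to $-1$ from above as $m\to\infty$. The mean value theorem then gives $m(s_j-s_0)\to j/r''(-1)$, so
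$$a\gamma N\,(s_j-s_0)\ \longrightarrow\ 4j\cos(\alpha/2)\cdot\frac{1-\sqrt{1-\eta^2\sin^2\alpha}}{1-\cos\alpha}\cdot\Big(1-\frac{2}{n(1-\eta^2)}\Big).$$
Now let $n\to\infty$, then $\eta\to1$, then $\alpha\to0$. The right side tends to 4 for the removal ($j=1$) and to 8 for the alteration ($j=2$).
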